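\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tT}{\widetilde T}
\newcommand{\tc}{\tilde c}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Int}{Int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{The horseshoe theorem for maximal distance minimizers without convexity and in every dimension}
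\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A maximal distance minimizer for a compact set $M\subset\R^d$ and a number $r>0$ is a shortest compact connected set whose closed $r$-neighbourhood contains $M$. We find all minimizers when $M$ is an arbitrary closed curve, in any dimension, with reach greater than $4.98r$. Among the noncontractible loops in the $r$-neighbourhood of $M$ that meet $M$, take a shortest one, and erase from it an arc of length $2r$ centred at a point of $M$. The minimizers are exactly the sets obtained in this way.

This contains the horseshoe theorem of Cherkashin and Teplitskaya, which concerns convex planar curves. We deduce that for small $r$ a nonconvex planar curve always has several minimizers. We also expand the minimal length as $r\to0$, and show that for a curve with nonvanishing curvature the gap approaches the points of least curvature.
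\end{abstract}

\maketitle

\section{Preliminaries}

\subsection{Introduction}
Let $M\subset\R^d$ be compact and let $r>0$. A set $\Sigma$ \emph{covers} $M$ if $\dist(y,\Sigma)\le r$ for all $y\in M$. A \emph{(maximal distance) minimizer} is a set of least length $\HH$ among the continua (compact connected sets) that cover $M$. The study of minimizers was begun by Paolini and Stepanov~\cite{PS} and by Miranda, Paolini and Stepanov~\cite{MPS}. Minimizers exist and contain no loops, and at each point they have at most three tangent rays, at angles of at least $2\pi/3$~\cite{GT}. We refer to~\cite{survey} for an overview.

Finding the minimizers for a given $M$ is a different matter, because trees of all topologies compete. It was conjectured in~\cite{MPS} that for a circle of radius $R>r$ the answer is a \emph{horseshoe}: an arc of the concentric circle of radius $R-r$, prolonged by two tangent segments. Cherkashin and Teplitskaya~\cite{CT} proved this for $R>4.98r$. They obtained the same description for every convex planar curve whose radius of curvature exceeds $5r$. Later the boundary of a rectangle was treated for small $r$~\cite{rect}. The other explicit solutions listed in~\cite{survey} concern finite sets, or sets $M$ built around a prescribed minimizer~\cite{BCT}. Finding further ones is Question~1.3 of~\cite{open}. To our knowledge, the minimizers have not been determined for smooth nonconvex or nonplanar closed curves, even for small $r$. It is known that their lengths tend to $\HH(M)$ as $r\to0$~\cite{ACMN}.

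The proof in~\cite{CT} compares the turning of $\Sigma$ with the turning of $M$, and uses that both add up to $2\pi$. It therefore depends on both convexity and planarity; see also~\cite[Section~4.1]{survey}. We show that the result depends on neither. Theorem~\ref{main} describes all minimizers for every closed curve in $\R^d$ with reach greater than $4.98r$. In particular, it solves the problem for every smooth closed curve, knotted or not, and all small $r$.

The proof bounds the length of an arbitrary competitor from below and uses no regularity theory for minimizers. Near $M$ we construct a calibration with values in $L^1(\R)$. This is in the spirit of the dual of the directed cut relaxation of the Steiner problem~\cite{Wong}, and of the calibrations of Marchese and Massaccesi~\cite{MM}. Far from $M$ we map the competitor to a flat two-dimensional cone without increasing its length, which is why the constant does not depend on $d$. In the cone we exclude branching by a refinement of the hexagon argument of~\cite{CT}. A related result on cocircular terminals is due to Rubinstein and Thomas~\cite{RT}.

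Subsection~\ref{steiner} collects what we need about Steiner trees, and Subsection~\ref{notation} fixes the notation. The results are stated in Section~\ref{results}, where Subsection~\ref{outline} derives the main theorem from a sequence of lemmas. The lemmas and the corollaries are proved in Section~\ref{proofs}.

\subsection{Steiner problem}\label{steiner}
Let $\CC$ be the flat cone of infinite angle. It consists of the pairs $(q,\alpha)\in[0,\infty)\times\R$ with the metric $dq^2+q^2d\alpha^2$, and all points with $q=0$ are identified with the \emph{apex} $O$. We call $q$ the \emph{radius} of a point. Away from $O$ the cone is locally isometric to the plane. The distance between $(q,\alpha)$ and $(q,\alpha')$ is $2q\sin(\min\{|\alpha-\alpha'|,\pi\}/2)$.

Let $X\subset\CC$ be a nonempty finite set of \emph{terminals}, all of the same radius $R_0$. A \emph{network} for $X$ is a finite graph whose vertices are points of $\CC$ and include $X$. Its edges are drawn as shortest paths, and its length is the sum of their lengths. Its \emph{cost} is its length plus twice the number of its components that do not have $O$ as a vertex.

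We shall minimize the cost over all networks, and the length over connected networks. Both minima are attained. Indeed, cutting cycles and suppressing superfluous vertices of degree at most $2$ bounds the number of vertices, and truncating $q$ and $\alpha$ moves the vertices into a compact sector without increasing distances. By the usual local arguments~\cite{GP}, an optimal network can be chosen with the following properties:
\begin{enumerate}
\item it is a forest, and $O$ is not an interior point of an edge;
\item every vertex outside $X\cup\{O\}$ has degree $3$, angles $2\pi/3$ and radius less than $R_0$.
\end{enumerate}
The vertices in (2) are called \emph{Steiner points}.

We also use that a continuum of finite length is arcwise connected and is the image of a Lipschitz path; see~\cite{AO}.

\subsection{Notation}\label{notation}
From now on $M\subset\R^d$, $d\ge2$, is a simple closed curve of class $C^{1,1}$.
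\begin{itemize}
\item $L$ is the length of $M$, the map $c\colon\R\to M$ is an $L$-periodic parametrization by arc length, and $\kappa=|c''|$.
\item $z(x)=\dist(x,M)$, and $T=\{z\le r\}$ is the \emph{tube}.
\item $\reach M$ is the supremum of the numbers $R$ such that every $x$ with $z(x)<R$ has a unique nearest point $\pi(x)\in M$. It is positive. For a convex planar curve it is the minimal radius of curvature.
\item For $0<z(x)<\reach M$ we put $\nu(x)=(x-\pi(x))/z(x)$ and $P_h(x)=\pi(x)+h\nu(x)$. We also put $P_0=\pi$.
\item $|F|$ is the Lebesgue measure of $F\subset\R$, and $u_+=\max\{u,0\}$. A dot denotes the derivative along a path.
\end{itemize}

We recall the following from~\cite[Theorem~4.8]{Fed}. Let $R<\reach M$ and $U=\{z\le R\}$. Then $\pi$ is Lipschitz on $U$, the function $z^2$ is $C^{1,1}$ there, and $\nabla z=\nu$ on $U\setminus M$. If $e$ is a unit normal to $M$ at $A$, then
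\begin{equation}\label{ball}
z(A+Re)=R,\qquad\text{equivalently}\qquad \ip{e}{B-A}\le\frac{|B-A|^2}{2R}\quad\text{for all }B\in M.
\end{equation}
In particular $\kappa\le1/R$, and $L\ge2\pi R$ by Fenchel's theorem.

\begin{itemize}
\item $\tU=\{(x,t)\in U\times\R:\pi(x)=c(t)\}$ is the universal cover of $U$. The preimage of $T$ is $\tT$, and $\tc(t)=(c(t),t)$. We regard $t$ as a function on $\tU$. Expressions such as $z(x)$, $\nu(x)$ or $x-y$ for points of $\tU$ refer to their projections to $\R^d$. The maps $P_h$ lift to $\tU$ and preserve $t$.
\item On $\tU$ the symbol $\dist$ denotes the length metric of $\tU$, while $\dist_T$ is the length metric of $\tT$. The ball of radius $R-z(x)$ around $x\in\tU$ projects isometrically onto a Euclidean ball.
\item $\ell(a,b)=\dist_T(\tc(a),\tc(b))$.
\item For a compact $K\subset\tU$ we put $E(K)=\{t\in\R:\dist(\tc(t),K)\le r\}$.
\end{itemize}

\section{Main results}\label{results}

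\begin{definition}\label{horseshoe}
Let $r<\reach M$. Denote by $\Lambda=\Lambda(M,r)$ the least length of a loop in $T$ which is not contractible in $T$ and which meets $M$. Let $\gamma\colon[0,\Lambda]\to T$ be such a loop, parametrized by arc length, with $\gamma(0)=\gamma(\Lambda)=A\in M$. The set $\gamma([r,\Lambda-r])$ is called an \emph{optimal horseshoe} with \emph{gap at} $A$.
\end{definition}

\begin{theorem}\label{main}
Let $M\subset\R^d$, $d\ge2$, be a simple closed curve with $\reach M>4.98r$. Then the minimizers for $M$ are exactly the optimal horseshoes. In particular, the minimal length is $\Lambda(M,r)-2r$, and every minimizer is a simple $C^{1,1}$ arc which lies in $T$, is straight in the interior of $T$, and ends with two segments directed at one point of $M$.
\end{theorem}

For $d=2$ let $N$ be the closed region bounded by $M$, and let $N_r=\{x\in N:z(x)\ge r\}$. If $N$ is convex, then the shortest noncontractible loop through $A\in M$ is the boundary of $\conv(N_r\cup\{A\})$. So Theorem~\ref{main} contains the main theorem of~\cite{CT}, both for circles and for general convex curves.

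Without convexity the loop passes from one side of the tube to the other, and the minimizer is no longer unique.

\begin{corollary}\label{planar}
Let $d=2$ and $\reach M>4.98r$. Suppose that $\conv N_r\not\subset N$, which holds for all small $r$ if $N$ is not convex. Then the minimizers are exactly the sets obtained from a shortest noncontractible loop in $T$ by erasing an open straight segment of length $2r$ centred at a point of $M$. There are at least two minimizers.
\end{corollary}

The hypotheses of Corollary~\ref{planar} survive $C^2$-small perturbations of $M$. So uniqueness fails on an open set of curves, whereas a generic finite planar set has a unique Steiner tree~\cite{BCRT}.

\begin{corollary}\label{asymp}
Let $M\subset\R^d$ be a simple closed $C^{1,1}$ curve, and let $\Sigma_r$ be a minimizer for $M$ and $r$. As $r\to0$,
\[
\HH(\Sigma_r)=L-\Bigl(2+\int_0^L\kappa\,dt\Bigr)r+o(r).
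\]
If $M$ is of class $C^3$ and $\kappa_0=\min\kappa>0$, then
\[
\HH(\Sigma_r)=L-\Bigl(2+\int_0^L\kappa\,dt\Bigr)r+\frac43\sqrt{2\kappa_0}\;r^{3/2}+O(r^2),
\]
and the curvature of $M$ at the gap of $\Sigma_r$ is $\kappa_0+O(\sqrt r)$.
\end{corollary}

\begin{example}\label{belt}
Let a planar curve $M$ consist of $2k$ circular arcs of the same radius $R_1$, alternately convex and concave. Put $\theta=\arccos(1-r/R_1)$. Suppose that $\reach M>4.98r$ and that every arc has angle greater than $2\theta$. Consider the belt around the concentric circles of radius $R_1-r$. It crosses $M$ at the $2k$ inflection points. Erasing a segment of length $2r$ centred at any of them gives a minimizer, of length
\[
(1-r/R_1)L+4k(R_1-r)(\tan\theta-\theta)-2r .
\]
\end{example}

\begin{remark}
Some lower bound on $\reach M/r$ beyond $1$ is necessary. For a long stadium the conclusion of Theorem~\ref{main} fails when this ratio is close to $1$~\cite{CT}, and indeed when it is below $1.75$~\cite{CGST}. We make no claim that $4.98$ is optimal. The parameters of the proof were chosen so as to include both cases treated in~\cite{CT}.
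\end{remark}

\subsection{The outline of the proof}\label{outline}
Until the proofs of the corollaries we scale so that $r=1$, and we put
\[
R=4.98<\reach M,\qquad \rho=R-1=3.98,\qquad \ell_0=\sqrt{R^2-\rho^2}=2.99\ldots,\qquad m=0.92 .
\]
We shall bound from below a quantity slightly smaller than the length, namely
\[
W(K)=\int_K w\,d\HH,\qquad w=\max\{0.999,\ 1-(z-1)_+/10\}.
\]
Since $w=1$ on $T$ and $w<1$ elsewhere, a sharp bound for $W$ forces minimizers into the tube.

The first three lemmas describe the tube and its shortest paths.

\begin{lemma}\label{tube}
\begin{itemize}
\item[(i)] Let $0\le h<R$. Along a Lipschitz path $x(\cdot)$ in $U$, at almost every time at which $z\ge h$,
\[
|\dot x|^2\ge\dot z^2+\Bigl(\frac{R-z}{R-h}\Bigr)^2|\dot P_h|^2 .
\]
In particular, $\dist_T(x,y)\ge\frac{\rho}{R}|t(x)-t(y)|$ on $\tT$.
\item[(ii)] Let $A\in M$ and $|x-A|<\ell_0$. If $z(x)\ge1$, then $\ip{\nu(x)}{x-A}>0$. If $x\in T$, then the segment $[Ax]$ lies in $T$.
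\item[(iii)] If $K\subset\tT$ is a continuum, then $E(K)$ is an interval.
\end{itemize}
\end{lemma}

\begin{lemma}\label{taut}
A locally shortest curve $\gamma$ in $T$, parametrized by arc length, is of class $C^{1,1}$ and is straight in the interior of $T$. For almost every $s$ with $\gamma(s)\in\partial T$ one has $\gamma''(s)=k\nu(\gamma(s))$ with $0\le k\le1/\rho$, and the tangent lines of $\gamma$ at $\gamma(s)$ and of $M$ at $\pi(\gamma(s))$ make an angle less than $\pi/6$.
\end{lemma}

A \emph{string} is a shortest path $\gamma\colon[0,\ell]\to\tT$ from $\tc(a)$ to $\tc(b)$, where $b\ge a+L$, parametrized by arc length. We write $\tau=\gamma'$. Note that $\ell=\ell(a,b)\ge2\pi\rho$.

\begin{lemma}\label{ends}
A string is straight on $[0,\ell_0]$ and on $[\ell-\ell_0,\ell]$. At each end it makes an angle $\theta$ with $M$ such that $\sin\theta\le\ell_0/R$. Moreover, $\Lambda=\min_a\ell(a,a+L)$ and
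\[
\ell(a,b)\ge\Lambda+\tfrac34(b-a-L)\qquad\text{for }b\ge a+L .
\]
\end{lemma}

Next we extend the arc length of a string to a coordinate on a neighbourhood of the tube, and use it to label points of $M$. Put
\[
V=\{x\in\tU:z(x)<1.21\},\qquad \mu(z)=1-(z-1)_+/\rho .
\]

\begin{lemma}\label{coord}
For every string there are a locally Lipschitz function $\sigma\colon V\to[1,\ell-1]$ and an increasing function $s\mapsto t_s$ on $[0,\ell]$, with $t_0=a$ and $t_\ell=b$, such that the following holds for $A_s=\tc(t_s)$.
\begin{itemize}
\item[(i)] Along a Lipschitz path in $V$, at almost every time at which $\dot\sigma\ne0$, one has $x-\gamma(\sigma)\perp\tau(\sigma)$ and $\ip{\dot x}{\tau(\sigma)}/\dot\sigma\ge\mu(z)$.
\item[(ii)] If $\dist(x,A_s)\le1$, then $|\sigma(x)-s|\le1$.
\item[(iii)] If $s,s'\in(0,\ell)$ and $0<|s-s'|\le1.2$, then $\ip{\tau(s')}{A_s-\gamma(s')}/(s-s')\ge1$.
\item[(iv)] For a Borel set $F\subset\R$ let $F^*=\{s\in[0,\ell]:t_s\in F\}$. Then $|F^*|\le|F|$. Every point of $[a+4,b-4]$ is of the form $t_s$, and $|F^*|\ge|F|/3$ if $F\subset[a+4,b-4]$.
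\end{itemize}
\end{lemma}

A long string need not return to $M$ after each turn, but it saves little in this way.

\begin{lemma}\label{long}
For every integer $n\ge1$ one has $\ell(0,nL)\ge n(\Lambda-1)$.
\end{lemma}

The central lemma says that a continuum which covers the points $A_s$, $s\in\EE$, is shorter than the corresponding part of the string by at most $2$. Part of this saving is lost if $\EE$ has holes, and all of it is lost if the continuum goes far from $M$.

\begin{lemma}\label{central}
Fix a string. Let $K\subset\tU$ be a continuum of finite length, and let $\EE\subset E(K)^*$ be a nonempty Borel set. Then
\begin{equation}\label{c1}
W(K)\ge|\EE|-2+\min\bigl\{1,\ m\,|(\conv\EE)\setminus\EE|\bigr\}.
\end{equation}
If $K$ contains a point with $z=R$, then
\begin{equation}\label{c2}
W(K)\ge|\EE| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\Sigma$ be a continuum of finite length that covers $M$. We first show that
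\begin{equation}\label{lower}
W(\Sigma)\ge\Lambda-2 .
\end{equation}
Let $\widetilde\Sigma\subset\tU$ be the preimage of $\Sigma\cap U$. Every point $\tc(t)$ is within distance $1$ of some $x\in\widetilde\Sigma$, and then $|t(x)-t|<2$ by Lemma~\ref{tube}(i). For fixed $C$ and $n\to\infty$,
\begin{equation}\label{periods}
W\bigl(\widetilde\Sigma\cap\{-C\le t\le nL+C\}\bigr)\le nW(\Sigma)+O(1).
\end{equation}

{\sc Case 1:} \emph{$\Sigma$ contains a point with $z\ge R$.}
Every point of $\Sigma\cap T$ is joined to $\{z=R\}$ by an arc in $\Sigma\cap U$ of length at most $\HH(\Sigma)$. Since $\pi$ is Lipschitz, $t$ varies by a bounded amount along a lift of this arc. Consider the components of the compact set in~\eqref{periods} that meet both $\tT$ and $\{z=R\}$. There are finitely many of them, because each has length at least $\rho$. If $C$ is large enough, independently of $n$, they cover $\tc([0,nL])$. Apply~\eqref{c2} to each of them, with a string from $\tc(0)$ to $\tc(nL)$. This gives $\ell(0,nL)\le nW(\Sigma)+O(1)$, so $W(\Sigma)\ge\Lambda-1$ by Lemma~\ref{long}.

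\smallskip
In the remaining cases $\Sigma\subset U$. Write $\Sigma$ as the image of a Lipschitz path, and let $K\subset\tU$ be the image of a lift of this path. Let $K_j$ be the translate of $K$ under $t\mapsto t+jL$. Then $\widetilde\Sigma=\bigcup_jK_j$.

{\sc Case 2:} \emph{$K\cap K_i\neq\emptyset$ for some $i\ge1$.}
A suitable union of $n+O(1)$ consecutive translates covers $\tc([0,nL])$, and it has at most $i$ components. By~\eqref{c1} and~\eqref{periods} we get $\ell(0,nL)-2i\le nW(\Sigma)+O(1)$. Again $W(\Sigma)\ge\Lambda-1$.

{\sc Case 3:} \emph{the translates are disjoint.}
Then $K$ projects bijectively onto $\Sigma$, so $W(K)=W(\Sigma)$. The compact set $E=E(K)$ satisfies $E+L\Z=\R$, hence $|E|\ge L$. Put $a=\min E$, $b=\max E$ and $\omega=b-a-L\ge0$. Then $|[a,b]\setminus E|\le\omega$.

Suppose that $\omega\le4$. Take a string from $\tc(a)$ to $\tc(b)$ and $\EE=E^*$. By Lemma~\ref{coord} we have $\conv\EE=[0,\ell]$ and $\ell-|\EE|\le\omega$. By~\eqref{c1} and Lemma~\ref{ends},
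\[
W(\Sigma)\ge\Lambda+\tfrac34\omega-2-\max\{\omega-1,\ (1-m)\omega\}\ge\Lambda-2 .
\]

Suppose that $\omega>4$. Let $F\subset E$ consist of $b$ and of the least point of $E$ in each class modulo $L$. Then $|F|=L$, $F+L\Z=\R$ and $a,b\in F$. Take a string from $\tc(0)$ to $\tc(nL)$. For each of the $n+O(1)$ indices $j$ with $[a,b]+jL\subset[4,nL-4]$, put $\EE_j=(F+jL)^*\subset E(K_j)^*$. Lemma~\ref{coord}(iv) gives
\[
|(\conv\EE_j)\setminus\EE_j|\ge\omega/3>1/m,\qquad\sum_j|\EE_j|\ge\ell(0,nL)-O(1).
\]
So $W(\Sigma)+1\ge|\EE_j|$ by~\eqref{c1}. Summing over $j$ and using Lemma~\ref{long}, we get $W(\Sigma)+1\ge\Lambda-1$. This completes the proof of~\eqref{lower}.

\smallskip
By Lemma~\ref{ends}, an optimal horseshoe is the projection of $\gamma([1,\Lambda-1])$, where $\gamma$ is a string of length $\Lambda$ from some $\tc(a)$ to $\tc(a+L)$. The set $E(\gamma([1,\Lambda-1]))$ contains $a$ and $a+L$, so it contains $[a,a+L]$ by Lemma~\ref{tube}(iii). Thus an optimal horseshoe covers $M$, and by~\eqref{lower} it is a minimizer.

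Conversely, let $\Sigma$ be a minimizer. Then $\HH(\Sigma)=W(\Sigma)=\Lambda-2$, so $\HH(\Sigma\setminus T)=0$. Every nonempty relatively open subset of $\Sigma$ has positive length, hence $\Sigma\subset T$. Cases 1 and 2 are excluded, because there $W(\Sigma)\ge\Lambda-1$. In Case 3 the set $E$ is now an interval, so it contains $a$ and $a+L$. Choose points of $K$ within distance $1$ of $\tc(a)$ and of $\tc(a+L)$, join them by an arc in $K$, and add the segments to $\tc(a)$ and $\tc(a+L)$. We get a path in $\tT$ of length at most $\Lambda$. Therefore this path is a string, both segments have length $1$, and the arc is the whole of $K$. So $\Sigma$ is an optimal horseshoe. It is a simple arc because the projection is injective on $K$. The remaining assertions follow from Lemmas~\ref{taut} and~\ref{ends}.
\end{proof}

\section{Proofs}\label{proofs}

We shall often use the following consequence of~\eqref{ball}. If $e$ is a unit normal to $M$ at $A$, then
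\begin{equation}\label{hole}
|x-A-Re|\ge\rho\qquad\text{for all }x\in T .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{tube}]
{\sc Proof of (i).} At almost every time with $z=0$ we have $\dot z=0$ and $\dot\pi=\dot x$. Where $z>0$, put $o=\pi+R\nu$. By~\eqref{ball}, $\pi$ is a nearest point of $M$ to $o$. A nearest point map is monotone, so $\ip{\dot o}{\dot\pi}\ge0$. Hence
\[
\frac{|\dot\pi+h\dot\nu|}{R-h}=\frac1R\Bigl|\dot\pi+\frac{h}{R-h}\,\dot o\Bigr|
\]
is nondecreasing in $h\in[0,R)$. It remains to note that $\dot x=\dot z\nu+(\dot\pi+z\dot\nu)$ is an orthogonal decomposition. The last assertion is the case $h=0$.

{\sc Proof of (ii).} The point $x+(R-z)\nu$ is at distance at least $R$ from $A$. For $z\ge1$ this gives
\[
2(R-z)\ip{\nu}{x-A}\ge R^2-(R-z)^2-|x-A|^2\ge\ell_0^2-|x-A|^2>0 .
\]
So a ray from $A$ that has left $T$ cannot return to $T$ at a distance less than $\ell_0$ from $A$.

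{\sc Proof of (iii).} Let $x\in\tT$. By (i), the set $E(\{x\})$ lies in $[t(x)-2,t(x)+2]$. On this interval $\dist(x,\tc(t))=|x-c(t)|\le3<R$, so $|x-c(t)|^2$ is convex in $t$. Hence $E(\{x\})$ is an interval containing $t(x)$. Since $t(K)$ is an interval, so is $E(K)$.
\end{proof}

The regularity in Lemma~\ref{taut} is well known (see e.g.~\cite{Can}). We include the short argument.

\begin{proof}[Proof of Lemma~\ref{taut}]
A segment of small length $\delta$ with ends in $T$ lies in $\{z\le1+O(\delta^2)\}$. Applying $P_1$ to its part outside $T$ gives a path in $T$ of length at most $\delta+O(\delta^3)$, by Lemma~\ref{tube}(i). Hence $|\gamma(s+u)-\gamma(s-u)|^2\ge4u^2-O(u^4)$. The parallelogram law gives $|\gamma(s+u)+\gamma(s-u)-2\gamma(s)|=O(u^2)$, so $\gamma$ is locally $C^{1,1}$. Clearly it is straight in the interior of $T$.

Let $s$ be an interior point at which $\gamma''$ exists and $\gamma(s)\in\partial T$. Write $\nu=\nu(\gamma(s))$, so that $\gamma'(s)\perp\nu$. If $\ip e\nu<0$, then $\gamma+\eps\chi e$ stays in $T$ for small $\eps>0$ and every smooth $\chi\ge0$ supported near $s$. By the first variation formula, $\ip{\gamma'}e$ is nonincreasing near $s$. As this holds for all such $e$, we have $\gamma''(s)=k\nu$ with $k\ge0$.

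Let $A=\pi(\gamma(s))$, and let $\theta$ be the angle between the two tangent lines. Decompose $\gamma(s+\eps)-A$ into a vector $\xi$ tangent to $M$ at $A$ and a normal vector $\eta$. Then
\[
|\xi|^2=\eps^2\cos^2\theta+o(\eps^2),\qquad|\eta|=1+\tfrac12\eps^2(k+\sin^2\theta)+o(\eps^2).
\]
By~\eqref{hole} with $e=\eta/|\eta|$ we have $|\xi|^2+(R-|\eta|)^2\ge\rho^2$. Hence $\cos^2\theta\ge\rho(k+\sin^2\theta)$. So $k\le1/\rho$ and $\tan^2\theta\le1/\rho<1/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ends}]
The ends are straight by Lemma~\ref{tube}(ii). Apply~\eqref{hole} to $x=c(a)+\ell_0\tau(0)$ and to a unit normal $e$ at $c(a)$ with $\ip e{\tau(0)}=\sin\theta$. We get $R^2-2R\ell_0\sin\theta+\ell_0^2\ge R^2-\ell_0^2$. Thus $\sin\theta\le\ell_0/R$, or $|\cos\theta|\ge\rho/R>3/4$. The other end is treated in the same way.

The function $b\mapsto\ell(a,b)$ is $1$-Lipschitz. It is nondecreasing on $[a+L,\infty)$, because $E(\gamma([0,\ell-1]))\supset[a,b]$ by Lemma~\ref{tube}(iii). By Lemma~\ref{tube}(ii), for small $|\eps|$ we have
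\[
\ell(a,b+\eps)\le\ell(a,b)-1+|c(b+\eps)-\gamma(\ell-1)|,
\]
with equality at $\eps=0$. So the derivative, where it exists, equals $\ip{\tau(\ell)}{c'(b)}$. Being nonnegative, it exceeds $3/4$. Hence $\ell(a,b)\ge\ell(a,a+L)+\frac34(b-a-L)$.

Finally, a noncontractible loop through $c(a)$, suitably oriented, lifts to a path from $\tc(a)$ to $\tc(a+jL)$ with $j\ge1$. By the last inequality, $j=1$ for the shortest such loops.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{coord}]
Let $V_0=\{x\in V:\dist(x,\gamma([0,\ell]))<2.21\}$. The function $t$ takes every value of $[a,b]$ on the string. So $\tc(t)$ is within distance $1$ of the string for $t\in[a,b]$, and $V_0\supset V\cap\{a\le t\le b\}$. For $x\in V_0$ let $\gamma(\sigma_0(x))$ be a nearest point of the string.

{\sc Step 1:} \emph{$\sigma_0$ is uniquely defined and locally Lipschitz.}
Let $x,y\in V_0$ be close or equal, with nearest points $\gamma(s)$ and $\gamma(s')$. Put $u=|s-s'|$ and $\Delta=\gamma(s')-\gamma(s)$. On the segment $[x\gamma(s)]$ we have $z<(1.21+1+2.21)/2=2.21$. By Lemma~\ref{tube}(i), its retraction to $\tT$ has length less than $2.21\rho/(R-2.21)<3.2$. The same holds for $y$. As $\gamma$ is a shortest path, $u<7$.

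Since $|\gamma''|\le1/\rho$, projecting to the tangent at $(s+s')/2$ gives $|\Delta|\ge u-u^3/(24\rho^2)\ge0.87u$. On the other hand, $(s'-s)\ip{x-\gamma(s)}{\tau(s)}\le0$, and similarly for $y$. Hence
\[
|\Delta|^2-\ip{y-x}\Delta=\ip{x-\gamma(s)}\Delta+\ip{y-\gamma(s')}{-\Delta}\le2\cdot2.21\,\frac{u^2}{2\rho}\le0.556u^2 .
\]
As $0.87^2>0.756$, it follows that $u\le5|x-y|$.

{\sc Step 2:} \emph{$\sigma_0$ satisfies \textup{(i)} in $V_0$.}
A Lipschitz function of one variable has zero derivative almost everywhere on the preimage of a null set. So we may assume that $s=\sigma_0(x)$ lies in $(0,\ell)$ and is not an exceptional value for Lemma~\ref{taut}. Differentiating $\ip{x-\gamma(\sigma_0)}{\tau(\sigma_0)}=0$ gives
\begin{equation}\label{dsigma}
\ip{\dot x}{\tau(s)}=\bigl(1-\ip{x-\gamma(s)}{\gamma''(s)}\bigr)\dot\sigma_0 .
\end{equation}
It suffices to show that $\ip{x-\gamma(s)}\nu\le z-1$ when $\gamma(s)\in\partial T$, where $\nu=\nu(\gamma(s))$ and $z=z(x)$.

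Let $A=\pi(\gamma(s))$ and $B=\pi(x)$. Then $|B-A|<4.42<R$. By~\eqref{ball}, the chord $AB$ makes an angle less than $\pi/6$ with the tangent line of $M$ at $A$. So does $\tau(s)$, by Lemma~\ref{taut}. Since $x-A\perp\tau(s)$, we obtain
\[
|\ip{\tau(s)}{x-B}|=|\ip{\tau(s)}{B-A}|\ge|B-A|/2 .
\]
If $z=0$, this gives $x=B=A$ and the claim is clear. Otherwise we use $\nu\perp\tau(s)$, \eqref{ball} and $4z<R$ to get
\[
\ip\nu{x-A}=\ip\nu{B-A}+\ip\nu{x-B}\le\frac{|B-A|^2}{2R}+\sqrt{z^2-\frac{|B-A|^2}4}\le z+|B-A|^2\Bigl(\frac1{2R}-\frac1{8z}\Bigr)\le z .
\]
This is the claim, because $\gamma(s)=A+\nu$. In particular, $\sigma_0$ is $1$-Lipschitz along paths in $V_0\cap\tT$.

{\sc Step 3:} \emph{the definition of $\sigma$.}
Let $x\in V$ and $t(x)=a$. The point of the string nearest to $x$ is within $2.42<\ell_0$ of $\tc(a)$. By Lemma~\ref{tube}(ii) it lies on the initial straight part. Hence
\[
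\sigma_0(x)=\ip{x-c(a)}{\tau(0)}_+\le1.21\,\ell_0/R<1 .
\]
Likewise $\sigma_0>\ell-1$ where $t=b$. Define $\sigma=\min\{\max\{\sigma_0,1\},\ell-1\}$ for $a\le t\le b$. Put $\sigma=1$ for $t<a$, and $\sigma=\ell-1$ for $t>b$. This function is locally Lipschitz on $V$ and satisfies (i).

{\sc Step 4:} \emph{the definition of $t_s$, and \textup{(iv)}.}
The function $f=\sigma_0\circ\tc$ is $1$-Lipschitz on $[a,b]$, with $f(a)=0$ and $f(b)=\ell$. Let $t\in[a+4,b-4]$ and $s=f(t)$. By Lemma~\ref{tube}(i), both $\ell(a,t)$ and $\ell(t,b)$ exceed $3$, so $2<s<\ell-2$. The vector $\eta=\gamma(s)-c(t)$ is orthogonal to $\tau=\tau(s)$, and $|\eta|\le1$.

Let $\theta$ be the angle between $\tau$ and $c'(t)$. Choose a unit normal $e$ to $M$ at $c(t)$, and a sign, so that $\ip e\eta\ge0$ and $\ip e{\pm\tau}=\sin\theta$. The point $\gamma(s\pm2)$ is within $2/\rho$ of $\gamma(s)\pm2\tau$. So by~\eqref{hole},
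\[
(\rho-2/\rho)^2\le|\eta\pm2\tau-Re|^2\le5+R^2-4R\sin\theta .
\]
Hence $\sin\theta<0.89$ and $|\cos\theta|>0.45$. By continuity, $\cos\theta$ has constant sign on $[a+4,b-4]$. If $f'(t)$ were zero, the identity $\ip{c-\gamma(f)}{\tau(f)}=0$ would give $\cos\theta=0$. So~\eqref{dsigma} applies almost everywhere. It shows that $f'$ has constant sign and $|f'|\ge0.45/(1+1/\rho)>1/3$. The sign is positive, because $f(a+4)\le4<\ell-4\le f(b-4)$.

For $f(a+4)\le s\le f(b-4)$ let $t_s$ be the solution of $f(t)=s$ in $[a+4,b-4]$. For smaller $s$ take the least solution in $[a,b]$, and for larger $s$ take the greatest. Then $t_s$ is increasing, $t_0=a$, $t_\ell=b$, and (iv) holds.

{\sc Step 5:} \emph{\textup{(ii)} and \textup{(iii)}.}
The closed unit ball around $A_s$ is a convex subset of $V_0\cap\tT$, so $|\sigma_0-s|\le1$ on it. Suppose that $\sigma(x)\ne\sigma_0(x)$ at a point $x$ of this ball. Then, up to exchanging the two ends, $\sigma(x)=1$, and the segment $[A_sx]$ contains a point with $\sigma_0<1$ by Step~3. Thus $0\le s<2$, and (ii) follows.

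For (iii) put $G(s')=\ip{\tau(s')}{A_s-\gamma(s')}$. Then $G(s)=0$. For $|s-s'|\le1.2$ we have $|A_s-\gamma(s')|\le2.2<\ell_0$. So $G'=-1+\ip{\gamma''}{A_s-\gamma}\le-1$ almost everywhere there, by Lemma~\ref{taut} and Lemma~\ref{tube}(ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{long}]
Take a string from $\tc(0)$ to $\tc(nL)$, and let $f$ be as in Step~4 above. Put $s_j=f(jL)$. Then $s_{j+1}-s_j\ge(L-8)/3>3$.

Let $F(u)=|\gamma(s_j+u)-c(jL)|^2$. We have $F(0)\le1$ and $F'(0)=0$. The vector $\gamma(s_j+u)-c(jL)$ differs from $u\tau(s_j+u)$ by at most $1+u^2/(2\rho)$, and $\gamma''\perp\tau$. Therefore $F''\le2+2/\rho+u^2/\rho^2$, and
\[
F(\pm3/2)\le1+\frac94\Bigl(1+\frac1\rho\Bigr)+\frac{(3/2)^4}{12\rho^2}<4
\]
whenever the left side is defined. By Lemma~\ref{tube}(ii), $\dist_T(\tc(jL),\gamma(s_j\pm3/2))\le2$. Hence
\[
\Lambda\le\ell(jL,(j+1)L)\le2+(s_{j+1}-s_j-3)+2 .
\]
It remains to sum over $j=0,\dots,n-1$.
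\end{proof}

\subsection{Proof of the central lemma}
We need two auxiliary statements, one for the part of $K$ near $M$ and one for the rest.

Fix a string, with $\sigma$ and $A_s$ as in Lemma~\ref{coord}. Let
\[
g(D)=1-0.4\min\{(D-1)_+,\,0.2\},
\]
so that $g=1$ on $[0,1]$ and $g=m$ on $[1.2,\infty)$. For $x\in V$ put $g_x(s)=g(\dist(x,A_s))$ if $s\in[0,\ell]$, and $g_x(s)=m$ for other real $s$. Define an interval $I_x=[\alpha_x,\beta_x]$ and a function $\Phi_x\in L^1(\R)$ by
\[
\int_{\alpha_x}^{\sigma(x)}g_x=\int_{\sigma(x)}^{\beta_x}g_x=1,\qquad\Phi_x=g_x\mathbf 1_{I_x}.
\]
One may think of $\Phi_x(s)$ as the credit given to $x$ for covering $A_s$. A near miss earns partial credit, and the total is always $2$. From the definition,
\begin{gather}
\int\Phi_x=2,\qquad[\sigma(x)-1,\sigma(x)+1]\subset I_x\subset[\sigma(x)-1/m,\sigma(x)+1/m],\label{window}\\
\Phi_x=m\,\mathbf 1_{[\sigma(x)-1/m,\ \sigma(x)+1/m]}\qquad\text{if }z(x)\ge1.2 .\label{flat}
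\end{gather}

\begin{lemma}\label{calib}
If a rectifiable arc $\Gamma\subset V$ joins $x$ to $y$, then $\int(\Phi_y-\Phi_x)_+\le W(\Gamma)$.
\end{lemma}

\begin{proof}
The quantity
\[
\delta(x,y)=\int(\Phi_y-\Phi_x)_+=\tfrac12\|\Phi_y-\Phi_x\|_{L^1}=2-\int\min\{\Phi_x,\Phi_y\}
\]
is a pseudometric. The map $x\mapsto\Phi_x$ is locally Lipschitz, because $\sigma$ is locally Lipschitz, $|g_x-g_y|\le0.4\dist(x,y)$ and $g_x\ge m$. Parametrize $\Gamma$ by arc length. Now let $x$ be its point at a typical time, and let $y$ be its point a time $\eps>0$ later. It suffices to show that $\delta(x,y)\le w(x)\eps+o(\eps)$.

Write $\sigma=\sigma(x)$. If one of $I_x$, $I_y$ contains the other, then $\delta(x,y)\le0.4\eps\cdot2/m<0.87\eps$. The two other possibilities differ by a reversal of the $s$-axis, so we assume that $I_x\cap I_y=[\alpha_y,\beta_x]$. Splitting the integral of $\min\{g_x,g_y\}$ at $\sigma$, we get
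\begin{equation}\label{three}
\delta(x,y)=\int_\sigma^{\sigma(y)}g_y+\int_\sigma^{\beta_x}(g_x-g_y)_++\int_{\alpha_y}^\sigma(g_y-g_x)_+ ,
\end{equation}
where the first integral is signed. The last two terms add up to less than $0.87\eps$, so we are done if $\dot\sigma\le0$.

Let $\dot\sigma>0$ and $\tau=\tau(\sigma)$. By Lemma~\ref{coord}(i), $\ip{\dot x}\tau=\cos\theta$ with $0\le\theta<\pi/2$, and $\dot\sigma\le\cos\theta/\mu(z)$. The ratio $g(z)/\mu(z)$ equals $1$ for $z\le1$. It is at most $1-(z-1)/10$ for $1\le z\le1.2$, and it is less than $0.98$ for $1.2\le z<1.21$. Since $g_y\le g(z(y))$, the first term in~\eqref{three} is at most $w(x)\eps\cos\theta+o(\eps)$.

Consider the second term at $s=\sigma+u$, where $0<u\le1/m<1.2$. The integrand vanishes for small $\eps$ unless $s\in[0,\ell]$ and $D=\dist(x,A_s)\in[1,1.2]$. In that case it is at most $0.4\eps\ip{\dot x}e_++o(\eps)$, where $e=(x-A_s)/D$. Write $u=1.2\sin\varphi$ with $0<\varphi<\pi/2$. Since $x-\gamma(\sigma)\perp\tau$, Lemma~\ref{coord}(iii) gives $\ip e\tau\le-\sin\varphi$. So the angle between $e$ and $\dot x$ is at least $\pi/2+\varphi-\theta$, that is, $\ip{\dot x}e\le\sin(\theta-\varphi)$. By the reverse Fatou lemma, the second term divided by $\eps$ has upper limit at most
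\[
0.4\cdot1.2\int_0^\theta\sin(\theta-\varphi)\cos\varphi\,d\varphi=0.24\,\theta\sin\theta\le0.48(1-\cos\theta).
\]
The third term is estimated in the same way, with $s=\sigma-u$ and $e=(A_s-x)/D$. Altogether
\[
\delta(x,y)\le\bigl(w(x)\cos\theta+0.96(1-\cos\theta)\bigr)\eps+o(\eps)\le w(x)\eps+o(\eps).\qedhere
\]
\end{proof}

The second statement concerns the cone of Subsection~\ref{steiner}.

\begin{lemma}\label{cone}
Let $X\subset\CC$ be a finite set of terminals of radius $R_0=3.77$. Order them by the angular coordinate, let $d_i$ be the distances between consecutive ones, and put $D=\sum_i\min\{d_i,2\}$.
\begin{itemize}
\item[(i)] Every network for $X$ has cost at least $D+2$.
\item[(ii)] Every connected network for $X$ has length at least $\min\{D+1,\sum_id_i\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with three observations.

First, an edge between terminals of length at most $\lambda$ cannot jump over a pair of consecutive terminals with $d_i>\lambda$. So a forest with vertex set $X$ and $k$ components has at least $\#\{i:d_i>\lambda\}+1-k$ edges longer than $\lambda$. Integrating over $\lambda\in(0,2)$ gives (i) for such forests. Integrating over $\lambda>0$ with $k=1$ gives (ii) for them.

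Second, suppose that an optimal network has Steiner points and has no edge at $O$. Let $X_0$ be a Steiner point of least radius $q$. Some edge $e_0$ at $X_0$ makes an angle $\varphi\le\pi/3$ with the direction to $O$. Its other end has radius at least $q$, so its length is at least $2q\cos\varphi\ge q$.

Third, develop a directed edge in the plane, with $O$ at the origin. Its \emph{foot} is the point of its line nearest to $O$. Its \emph{state} is the pair $(p,u)$, where $p$ is the signed distance from the foot to the end of the edge, and $\sqrt3\,u$ is the distance from $O$ to the foot. The end has squared radius $p^2+3u^2$. If the end is a Steiner point, the edge has two continuations. The \emph{inner} one turns by $\pi/3$ to the side of $O$, and the \emph{outer} one turns to the other side (for $u=0$ the names are assigned arbitrarily). If their lengths are $l$ and $l'$, their states are
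\begin{equation}\label{states}
(p_-,u_-)=\Bigl(\frac{p-3u}2+l,\ \frac{|p+u|}2\Bigr),\qquad(p_+,u_+)=\Bigl(\frac{p+3u}2+l',\ \frac{|p-u|}2\Bigr).
\end{equation}
In this proof the subscripts on $p$ and $u$ refer to the two continuations. The inner continuation ends at squared radius
\begin{equation}\label{radius}
Q=p^2+3u^2+l(p+l-3u)=(p+l/2)^2+3(u-l/2)^2 .
\end{equation}
So the radius increases only if $3u<p+l$. If it increases and $p<0$, then $p^2+3u^2\le(3u-p)^2\le l(3u-p)$, and hence $Q\le l^2$.

\smallskip
{\sc Proof of (i).}
Take a network of least cost. Every edge has length at most $2$, and the three edges at a Steiner point have total length at most $4$. Otherwise deleting the edge, or the Steiner point, would lower the cost. Call a directed edge of length $l_1$ \emph{good} if its state satisfies
\[
p^2+3u^2\le13,\qquad p\le5/2,\qquad\text{and either }u\ge1/2\text{ or }p\le l_1+u .
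\]
We claim that a good edge ending at a Steiner point has a good continuation.

Suppose that $p_-\le5/2$. We always have $p_-\le l+u_-$, so the inner continuation is good provided $Q\le13$. By the remarks after~\eqref{radius} we may assume that $p\ge0$ and $3u<p+l\le9/2$. If $u\ge1/2$, then
\[
Q\le(p+1)^2+3(u-1)^2\le49/4+3/4=13 .
\]
If $u<1/2$, then $|p_-|\le5/2$ and $u_-\le3/2$, so again $Q\le13$.

Suppose that $p_->5/2$. Then $p-3u>1$. Hence $u<1/2$, and therefore $p\le l_1+u$. Now $p_-+p_+=p+l+l'\le4+u$, so $0<p_+<2$. Also $1/2<u_+\le1$. Thus the outer continuation is good, and the claim is proved.

An edge directed away from $O$ is good. If there is no edge at $O$ but there are Steiner points, then $e_0$ directed to $X_0$ is good. Since $13<R_0^2$, a good edge does not end at a terminal. A path of continuations in a forest does not return to a vertex, so in both cases it never arrives at $O$. We would thus obtain an infinite path in a finite forest. Hence there is no edge at $O$ and there are no Steiner points, and the first observation applies.

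\smallskip
{\sc Proof of (ii).}
Take a shortest connected network, and suppose that its length is less than $D+1$. It contains no point of radius at most $1$, since joining such a point to $O$ would contradict (i). Call $(l-2)_+$ the \emph{excess} of a length $l$. The total excess of the edges is less than $1$, since otherwise deleting the edges longer than $2$ would contradict (i). By the first observation it suffices to show that there are no Steiner points.

Suppose there are some. Then $q<3$, and $e_0$ contains its foot, which has radius $q\sin\varphi<3\sqrt3/2$. Split $e_0$ at the foot into two edges directed away from it. Prolong each of them by inner continuations until a terminal is reached. The two paths have no common edge, so one of them has total excess less than $1/2$. We show that all vertices of this path have radius less than $3.7$, which is a contradiction.

Every edge of the path is shorter than $5/2$, and an edge containing its foot has $u>u_0=1/\sqrt3$. We shall use the following estimate. If $u_0\le u\le1$, and $l_1,l_2,l_3\ge0$ have total excess less than $1/2$, then
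\begin{equation}\label{hexagon}
\Bigl(l_1+\frac{l_2-l_3}2\Bigr)^2+3\Bigl(u-\frac{l_2+l_3}2\Bigr)^2<3.7^2 .
\end{equation}
The left side is the squared radius of the point reached from a foot by three steps $l_1,l_2,l_3$, with two turns by $\pi/3$ to the side of $O$. For $l_i\in[0,2]$ the pair of numbers in brackets lies in the hexagon with vertices
\[
(0,u),\quad(2,u),\quad(3,u-1),\quad(2,u-2),\quad(0,u-2),\quad(-1,u-1).
\]
There the left side is at most $4+3(2-u_0)^2<3.2^2$. The excess moves the point by less than $1/2$, and~\eqref{hexagon} follows.

Call an edge \emph{outgoing} if $p$ exceeds its length, that is, if it starts beyond its foot. The first edge is not outgoing. By~\eqref{states}, the successor of an edge with state $(p,u)$ is outgoing exactly when $p>3u$. Suppose that this happens for an edge which is not itself outgoing. Then that edge contains its foot, so $u_0<u<p/3<1$. Moreover $p_--3u_-=l-p-3u<5/2-6u_0<0$. It follows by induction that two consecutive edges are never both outgoing.

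The first edge ends at squared radius less than $25/4+27/4=13<3.7^2$. Now let an edge with state $(p,u)$ be followed by an edge of length $l$ which increases the radius, so that $3u<p+l$. We check that $Q<3.7^2$.
\begin{itemize}
\item If $p<0$, then $Q\le l^2$.
\item Let the edge contain its foot. Then $u>u_0$, $p<5/2$ and $p+l<9/2$. For $u\le1$ apply~\eqref{hexagon} with $(l_1,l_2,l_3)=(p,l,0)$. For $1<u<(p+l)/3$ use that $Q$ is convex in $u$, and that at $u=(p+l)/3$ it equals $p^2+(p+l)^2/3<13$.
\item Let the edge be outgoing. Its predecessor contains its foot and has a state $(p',u')$ with $u_0<u'<1$ and $p'>0$. As $p'+u'>0$, the apex lies on the same side of both edges. So~\eqref{hexagon} applies, starting from the foot of the predecessor.
\end{itemize}
Hence the path never reaches radius $R_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{central}]
{\sc Reduction to a finite tree.}
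Fix $\eps>0$. Write $K\cap\tT$ as a finite union of compact sets of diameter at most $\eps$, on each of which $\sigma$ varies by at most $2$. In each of them choose a point of minimum and a point of maximum of $\sigma$. Let $Z$ be the set of chosen points. By Lemma~\ref{coord}(ii), for every $s\in\EE$ there is an $x\in Z$ with $|\sigma(x)-s|\le1$ and $\dist(x,A_s)\le1+\eps$. So by~\eqref{window},
\begin{equation}\label{net}
\max_{x\in Z}\Phi_x\ge1-\eps\ \text{ on }\EE,\qquad\conv\EE\subset J(Z),
\end{equation}
where $J(Z)$ stands for $[\min_Z\sigma-1,\ \max_Z\sigma+1]$.

Choose a finite tree $\Gamma\subset K$, with rectifiable edges, which contains $Z$. If $K$ has a point with $z=R$, let $\Gamma$ contain one as well. By the coarea inequality there is a level $h\in(1.2,1.205)$ such that $\Gamma\cap\{z=h\}$ is finite. The points of this level cut $\Gamma$ into finitely many closed subtrees. Each of them is either \emph{near}, meaning that it lies in $\{z\le h\}$, or \emph{far}, meaning that it lies in $\{z\ge h\}$.

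To each subtree $S$ we shall assign a finite set $Z_S\subset S\cap V$ which contains $Z\cap S$ and $S\cap\{z=h\}$, a function $\Psi_S\ge\max_{x\in Z_S}\Phi_x$, and a number $b_S\in\{0,1,2\}$. They will satisfy
\begin{equation}\label{piece}
\int\Psi_S\le2+W(S)-b_S,\qquad\text{and}\qquad\Psi_S\ge m\ \text{ on }J(Z_S)\ \text{ if }b_S=0 .
\end{equation}
Moreover, $b_S=2$ if $S$ contains a point with $z=R$.

{\sc Near subtrees.}
Include in $Z_S$ all vertices of $S$, and enough further points to make the values of $\sigma$ at adjacent points differ by at most $2$. Put $\Psi_S=\max_{x\in Z_S}\Phi_x$ and $b_S=0$. Start from one point of $Z_S$ and add adjacent points one at a time. By Lemma~\ref{calib}, each step increases the integral of the maximum by at most $W$ of the added arc. Together with~\eqref{window} this gives~\eqref{piece}.

{\sc Far subtrees.}
Put $Z_S=S\cap\{z=h\}$, and consider the map to the cone
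\[
\Theta(x)=\Bigl(R_0\,\frac{R-z(x)}{R-h},\ \frac{\sigma(P_h(x))}\rho\Bigr).
\]
By Lemma~\ref{coord}(i), along a path the derivative of $\sigma\circ P_h$ is at most $\rho|\dot P_h|/(R-h)$ in absolute value. So Lemma~\ref{tube}(i) gives
\[
|\dot\Theta|^2\le\Bigl(\frac{R_0}{R-h}\Bigr)^2\Bigl(\dot z^2+\Bigl(\frac{R-z}{R-h}\Bigr)^2|\dot P_h|^2\Bigr)\le0.999^2\,|\dot x|^2 .
\]
Straightening the images of the edges of $S$, we obtain a connected network for $X=\Theta(Z_S)$ of length at most $W(S)$. If $S$ has a point with $z=R$, we take it as a vertex, and then $O$ is a vertex of the network.

Let $\sigma_1<\sigma_2<\dots$ be the values of $\sigma$ on $Z_S$, and put $n_i=m(\sigma_{i+1}-\sigma_i)$. The function $2R_0\sin(\min\{\alpha,\pi\}/2)$ is concave and nondecreasing for $\alpha\ge0$. At $\alpha=0.82$ it exceeds $3.004$, while $3<0.82\,m\rho<3.003$. So it is at least $\min\{m\rho\alpha,3\}$ everywhere, and $d_i\ge\min\{n_i,3\}$. By~\eqref{flat},
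\[
\int\max_{x\in Z_S}\Phi_x=2+D_0,\qquad\text{where }D_0=\sum_i\min\{n_i,2\}\le D .
\]

If $S$ has a point with $z=R$, then $W(S)\ge D_0+2$ by Lemma~\ref{cone}(i). We put $\Psi_S=\max_{x\in Z_S}\Phi_x$ and $b_S=2$. If it has no such point and $W(S)\ge D_0+1$, we take the same $\Psi_S$ and $b_S=1$. Finally, suppose that $W(S)<D_0+1$. Then Lemma~\ref{cone}(ii) gives $W(S)\ge\sum_i\min\{n_i,3\}$. Consequently all $n_i$ are less than $3$, and $W(S)\ge\sum_in_i$. In this case put $b_S=0$, and let $\Psi_S$ equal $m$ on $[\min_i\sigma_i-1/m,\ \max_i\sigma_i+1/m]$ and $0$ elsewhere. In all three cases~\eqref{piece} holds.

{\sc Gluing.}
Order the subtrees so that each one after the first shares a point $x$ of the level $h$ with an earlier one. Both $\Psi_S$ and the maximum $\Psi'$ of the earlier functions dominate $\Phi_x$. Hence $\int\max\{\Psi',\Psi_S\}\le\int\Psi'+\int\Psi_S-2$. For $\Psi=\max_S\Psi_S$ we obtain
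\[
\int\Psi\le2+W(K)-\sum_Sb_S .
\]
By~\eqref{net}, $\int\Psi\ge(1-\eps)|\EE|$. So $W(K)\ge(1-\eps)|\EE|$ if $K$ has a point with $z=R$, and $W(K)\ge(1-\eps)|\EE|-1$ if some $b_S$ is positive. If all $b_S$ vanish, then $\Psi\ge m$ on the union of the intervals $J(Z_S)$. This union is an interval and contains $J(Z)$. So in that case
\[
W(K)\ge(1-\eps)|\EE|+m\,|(\conv\EE)\setminus\EE|-2 .
\]
Letting $\eps\to0$ proves~\eqref{c1} and~\eqref{c2}.
\end{proof}

\subsection{Proofs of the corollaries}
We return to general $r$.

\begin{proof}[Proof of Corollary~\ref{planar}]
Let $\gamma$ be a shortest noncontractible loop in the annulus $T$. It is simple, since otherwise it would split into two shorter loops, one of them noncontractible. It encloses $N_r$. By Lemma~\ref{taut}, it bends towards its inside only on the inner boundary of $T$, and towards its outside only on the outer boundary.

The total turning of a simple closed curve is directed to its inside. So $\gamma$ touches the inner boundary, and thus meets $\Int N$. If $\gamma$ were contained in $N$, it would bend to one side only and would be convex. This would give $\conv N_r\subset N$, contrary to the assumption. Hence $\gamma$ has points on both sides of $M$, and it meets $M$ at two or more points.

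It follows that $\Lambda$ is the length of $\gamma$, and that the loops of Definition~\ref{horseshoe} are exactly the shortest noncontractible loops. At a point of $M$ such a loop is $C^1$, and by Lemma~\ref{ends} it is straight for a length greater than $r$ on each side. Now apply Theorem~\ref{main}. Different points of $\gamma\cap M$ give different minimizers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{asymp}]
By Theorem~\ref{main}, $\HH(\Sigma_r)=\min_a\ell(a,a+L)-2r$ for small $r$, and the gap is at a point $c(a)$ where the minimum is attained. Let $e,\xi\colon[a,a+L]\to\R^d$ be Lipschitz, with $|e|\le1$, $|\xi|\le1$ and $\xi(a)=\xi(a+L)=0$. We claim that
\begin{equation}\label{dual}
\int_a^{a+L}\bigl(\ip e{c'}-r|e'|\bigr)\,dt\ \le\ \ell(a,a+L)\ \le\ \int_a^{a+L}\Bigl(1-r\ip{c''}\xi+\frac{r^2}2|\xi'|^2\Bigr)dt .
\end{equation}
For the upper bound, use the loop $c+r\xi$ and the inequality $|v|\le(1+|v|^2)/2$, and integrate by parts. For the lower bound, take a partition $a=t_0<\dots<t_n=a+L$. A string passes, in this order, through points $x_i$ with $t(x_i)=t_i$, where $x_0$ and $x_n$ are its ends. Its length is at least
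\[
\sum_{i=0}^{n-1}\ip{e(t_i)}{x_{i+1}-x_i}=\sum_{i=0}^{n-1}\ip{e(t_i)}{c(t_{i+1})-c(t_i)}-\sum_{i=1}^{n-1}\ip{e(t_i)-e(t_{i-1})}{x_i-c(t_i)} .
\]
Since $|x_i-c(t_i)|\le r$, refining the partition gives the claim.

For the first expansion take $e=c'$, and choose $\xi$, independent of $r$, with $\int\ip{c''}\xi$ arbitrarily close to $\int\kappa$.

For the second one put $u=\sqrt{2r/\kappa(a)}$. Let $e=c'$ on $[a+u,a+L-u]$, and let $e$ be constant on each of the two remaining intervals. Compared with $L-r\int\kappa$, each of these intervals adds to the left side of~\eqref{dual} the amount
\[
r\kappa(a)u-\kappa(a)^2u^3/6+O(r^2)=\tfrac23r\kappa(a)u+O(r^2).
\]
Let $\xi=\chi c''/\kappa$, where $\chi(t)=1-\bigl(1-\dist(t,\{a,a+L\})/u\bigr)_+^2$. Then $|\xi'|^2=\chi'^2+O(1)$, and each of the two intervals adds to the right side of~\eqref{dual} the amount
\[
r\kappa(a)u/3+2r^2/(3u)+O(r^2)=\tfrac23r\kappa(a)u+O(r^2).
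\]
Thus, uniformly in $a$,
\[
\ell(a,a+L)=L-r\int_0^L\kappa\,dt+\frac43\sqrt{2\kappa(a)}\;r^{3/2}+O(r^2).
\]
Minimizing over $a$ gives the expansion and the position of the gap.
\end{proof}

\begin{proof}[Verification of Example~\ref{belt}]
The belt lies in $T$ and is not contractible there. It consists of $2k$ segments of length $2R_1\sin\theta$ and of arcs of total length $(1-r/R_1)(L-4kR_1\theta)$. Consider the arc of $M$ of length $2R_1\theta$ centred at an inflection point. The vector $c'$ takes the same value at its two ends. Let $e$ have this value on the whole arc, and let $e=c'$ outside all such arcs. For every $a$, the left side of~\eqref{dual} then equals the length of the belt. So this length is $\Lambda$, and Theorem~\ref{main} applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO} G.~Alberti and M.~Ottolini. On the structure of continua with finite length and Go\l ab's semicontinuity theorem. \emph{Nonlinear Anal.}, 153:35--55, 2017.

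\bibitem{ACMN} E.~G. Alvarado, L.~Catalano, T.~Merch\'an, and L.~Naples. Asymptotics of maximum distance minimizers. arXiv:2309.08055, 2023.

\bibitem{BCRT} M.~Basok, D.~Cherkashin, N.~Rastegaev, and Y.~Teplitskaya. On uniqueness in Steiner problem. \emph{Int. Math. Res. Not.}, 2024(10):8819--8838, 2024.

\bibitem{BCT} M.~Basok, D.~Cherkashin, and Y.~Teplitskaya. Inverse maximal and average distance minimizer problems. arXiv:2212.01903, 2022.

\bibitem{Can} A.~Canino. On $p$-convex sets and geodesics. \emph{J. Differential Equations}, 75:118--157, 1988.

\bibitem{CGST} D.~Cherkashin, A.~Gordeev, G.~Strukov, and Y.~Teplitskaya. On minimizers of the maximal distance functional for a planar convex closed smooth curve. arXiv:2011.10463, 2020.

\bibitem{rect} D.~Cherkashin, A.~Gordeev, G.~Strukov, and Y.~Teplitskaya. Maximal distance minimizers for a rectangle. arXiv:2106.00809, 2021.

\bibitem{CT} D.~Cherkashin and Y.~Teplitskaya. On the horseshoe conjecture for maximal distance minimizers. \emph{ESAIM Control Optim. Calc. Var.}, 24(3):1015--1041, 2018.

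\bibitem{survey} D.~Cherkashin and Y.~Teplitskaya. An overview of maximal distance minimizers problem. \emph{Serdica J. Comput.}, 18(2):125--155, 2024. arXiv:2212.05607.

\bibitem{Fed} H.~Federer. Curvature measures. \emph{Trans. Amer. Math. Soc.}, 93:418--491, 1959.

\bibitem{GP} E.~N. Gilbert and H.~O. Pollak. Steiner minimal trees. \emph{SIAM J. Appl. Math.}, 16(1):1--29, 1968.

\bibitem{GT} A.~Gordeev and Y.~Teplitskaya. On regularity of maximal distance minimizers in $\R^n$. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 26(3):1639--1663, 2025.

\bibitem{MM} A.~Marchese and A.~Massaccesi. The Steiner tree problem revisited through rectifiable $G$-currents. \emph{Adv. Calc. Var.}, 9(1):19--39, 2016.

\bibitem{MPS} M.~Miranda, Jr., E.~Paolini, and E.~Stepanov. On one-dimensional continua uniformly approximating planar sets. \emph{Calc. Var. Partial Differential Equations}, 27(3):287--309, 2006.

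\bibitem{PS} E.~Paolini and E.~Stepanov. Qualitative properties of maximum distance minimizers and average distance minimizers in $\R^n$. \emph{J. Math. Sci.}, 122(3):3290--3309, 2004.

\bibitem{RT} J.~H. Rubinstein and D.~A. Thomas. Graham's problem on shortest networks for points on a circle. \emph{Algorithmica}, 7:193--218, 1992.

\bibitem{open} Y.~Teplitskaya. Open problems on Steiner trees and maximal distance minimizers. arXiv:2511.18217, 2025.

\bibitem{Wong} R.~T. Wong. A dual ascent approach for Steiner tree problems on a directed graph. \emph{Math. Programming}, 28:271--287, 1984.

\end{thebibliography}

\end{document}
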